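# A big-M proof that minimal inequalities for the corner polyhedron are intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Cornuéjols and Zambelli proved that, for a mixed integer set with rational data, every nontrivial minimal inequality with rational coefficients for a nonempty corner polyhedron is an intersection cut, and that $0\ge 1$ is an intersection cut when the corner polyhedron is empty. We give a short proof of this theorem. The required convex set is written down explicitly, and it is shown to be lattice-free by looking at one basic solution of a linear program. The same argument covers the empty and the nonempty case, and the coefficients of the inequality need not be rational.

**Keywords:** integer programming, corner polyhedron, intersection cut, artificial variables

Let $A\in\mathbb{Q}^{m\times n}$ have rank $m$, let $b\in\mathbb{Q}^m$, and let $1\le p\le n$. We are concerned with cutting planes for the set

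$$\{x\in\mathbb{Z}^p\times\mathbb{R}^{n-p} :\ Ax=b,\ x\ge 0\}. \tag{1}$$

Fix a feasible basis $B$, and write $N$ for the set of nonbasic indices. Solving $Ax=b$ for the basic variables, and keeping only the sign constraints of the nonbasic ones, gives the polyhedron

$$P(B)=\Big\{x\in\mathbb{R}^n :\ x_i=\bar b_i-\sum_{j\in N}\bar a_{ij}x_j\ \ (i\in B),\quad x_j\ge 0\ \ (j\in N)\Big\}. \tag{2}$$

Gomory's *corner polyhedron* [8], denoted by $\operatorname{corner}(B)$, is the convex hull of

$$X=P(B)\cap(\mathbb{Z}^p\times\mathbb{R}^{n-p}).$$

Let $\bar x$ be the basic solution, so $\bar x_i=\bar b_i$ for $i\in B$ and $\bar x_j=0$ for $j\in N$. For $j\in N$, let $\bar r^j\in\mathbb{Q}^n$ have entry $-\bar a_{ij}$ in each position $i\in B$, entry $1$ in position $j$, and zeros elsewhere. Then $P(B)$ consists of the points

$$x=\bar x+\sum_{j\in N}s_j\bar r^j,\qquad s\ge 0, \tag{3}$$

and in this representation $s_j=x_j$ for all $j\in N$. By substituting for the basic variables, we write all inequalities in the form $\sum_{j\in N}\gamma_jx_j\ge\delta$.

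**Remark 1.** *Suppose that $X$ contains a point $x$, and let $q$ be a positive common denominator of the $\bar a_{ij}$. Then $x+kq\bar r^j\in X$ for all $j\in N$ and all integers $k\ge0$. Taking $k=1$ shows that $\operatorname{corner}(B)$ has dimension $|N|$. Letting $k\to\infty$ shows that $\gamma\ge0$ in every valid inequality $\sum_{j\in N}\gamma_jx_j\ge\delta$.*

As in [4], a valid inequality is *nontrivial* if $\delta>0$, and it is then scaled so that $\delta=1$. It is *minimal* if the only vector $\gamma'\le\gamma$ for which $\sum_{j\in N}\gamma'_jx_j\ge1$ is valid is $\gamma'=\gamma$.

Call a set $C\subseteq\mathbb{R}^n$ *lattice-free* if its interior is disjoint from $\mathbb{Z}^p\times\mathbb{R}^{n-p}$. Given a closed convex lattice-free set $C$ with $\bar x$ in its interior, put

$$\alpha_j=\sup\{\alpha\ge0 :\ \bar x+\alpha\bar r^j\in C\}\in(0,+\infty],\qquad j\in N.$$

With the convention $1/(+\infty)=0$, the *intersection cut* of $C$, introduced by Balas [2], is

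$$\sum_{j\in N}\frac{x_j}{\alpha_j}\ge1. \tag{4}$$

For completeness we recall why it is valid.

**Theorem 2** (Balas [2]). *Every intersection cut is valid for $\operatorname{corner}(B)$.*

*Proof.* Let $x\in P(B)$ violate (4). Choose numbers $0<\beta_j<\alpha_j$ such that $t=\sum_{j\in N}x_j/\beta_j$ is still less than $1$. By (3),

$$x=(1-t)\bar x+\sum_{j\in N}\frac{x_j}{\beta_j}\,(\bar x+\beta_j\bar r^j).$$

This is a convex combination of points of $C$ with positive weight on the interior point $\bar x$. So $x$ is interior to $C$, and $x\notin X$. □

The converse is due to Conforti, Cornuéjols and Zambelli [4, Theorem 4]. Zambelli [10] had treated the case of continuous nonbasic variables. The natural starting point, found already in the two-row work of Andersen, Louveaux, Weismantel and Wolsey [1], is to project

$$S=\Big\{x\in P(B) :\ \sum_{j\in N}\gamma_jx_j\le1\Big\}$$

onto the space of the integer variables. The difficulty is that the image of $\bar x$ need not be interior to this projection. One has to enlarge the projection without bringing an integer point into its interior.

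In [4] this is done by describing the projection with integral inequalities and relaxing by one unit those that are tight at $\bar x$. The result is shown to be lattice-free by studying the relative interiors of the faces of $S$, and then those of the cylinder over its projection. The empty corner polyhedron needs a separate argument, based on a mixed integer Farkas lemma. When $p=n$ there is nothing to project and the method is short; see [5, Theorem 6.12]. With continuous variables, however, one cannot simply relax the constraints of $P(B)$, as the example after the proof below shows.

We enlarge the projection in a different way. We add the positive and negative unit vectors as artificial rays, each at a large cost $M$. A basic solution that reaches an integer point uses each ray in a multiple of $1/M$. So if it costs less than $1$, it uses no artificial ray.

The device is the classical big-M method of linear programming. Its mixed integer counterpart is exact penalization, for which see Feizollahi, Ahmed and Sun [7]. Common denominators of basis inverses appear in that context in the work of Bhardwaj, Narayanan and Pathapati [3, Proposition 10]. Linear programming value functions were used by Cornuéjols, Wolsey and Yıldız [6] to recover cuts in a more general model, under the assumption that the cone of the rays contains the whole target set.

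None of these results is used below. The proof needs only two textbook facts [9]:

- An affine image of a polyhedron is a polyhedron.
- If $W$ has full row rank and the linear program $\min\{cy : Wy=d,\ y\ge0\}$ is feasible and bounded below, then it has a basic optimal solution.

**Theorem 3.** *Let $A$ and $b$ be rational, and let $\sum_{j\in N}\gamma_jx_j\ge1$ be valid for $\operatorname{corner}(B)$, with real coefficients $\gamma_j\ge0$. Then there is a lattice-free polyhedron $C$, with $\bar x$ in its interior, whose intersection cut satisfies $1/\alpha_j\le\gamma_j$ for all $j\in N$. In particular:*

*(i) if $\operatorname{corner}(B)=\emptyset$, then $\sum_{j\in N}0\,x_j\ge1$ is an intersection cut;*

*(ii) if $\operatorname{corner}(B)\ne\emptyset$, then every nontrivial minimal valid inequality is an intersection cut.*

*Proof.* Let $f\in\mathbb{Q}^p$ consist of the first $p$ coordinates of $\bar x$. Let $R$ be the matrix whose columns consist of the first $p$ coordinates of the vectors $\bar r^j$, $j\in N$. Put $W=(R,\ I,\ -I)$, where $I$ is the $p\times p$ identity matrix. As $W$ and $f$ are rational, there is a positive integer $M$ such that

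$$MD^{-1}\text{ and }MD^{-1}f\text{ are integral for every nonsingular }p\times p\text{ submatrix }D\text{ of }W. \tag{5}$$

For $y=(s,u)\in\mathbb{R}^N\times\mathbb{R}^{2p}$, define the cost $cy=\sum_{j\in N}\gamma_js_j+\sum_{i=1}^{2p}Mu_i$. Consider the polyhedra

$$K=\{f+Wy :\ y\ge0,\ cy\le1\},\qquad C=K\times\mathbb{R}^{n-p}. \tag{6}$$

*(a) The point $\bar x$ is interior to $C$, and $1/\alpha_j\le\gamma_j$ for all $j\in N$.*

Take $y$ with a single nonzero entry. The choices $u_i=1/M$ show that $K$ contains $f\pm e/M$ for every coordinate unit vector $e$, so $f$ is interior to $K$. The choice $s_j=\alpha$ shows that $\bar x+\alpha\bar r^j\in C$ whenever $\alpha>0$ and $\gamma_j\alpha\le1$. This gives (a).

*(b) The set $C$ is lattice-free.*

Suppose that some $z\in\mathbb{Z}^p$ is interior to $K$. Then $f+\lambda(z-f)\in K$ for some $\lambda>1$. Dividing the corresponding vector $y$ by $\lambda$, we see that

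$$\min\{cy :\ Wy=z-f,\ y\ge0\}$$

has a feasible solution of cost less than $1$. Since $c\ge0$ and $W$ has rank $p$, there is a basic optimal solution $y=(s,u)$, and $cy<1$.

The basic part of $y$ has the form $D^{-1}(z-f)$, so $My$ is integral by (5). Each $Mu_i$ is therefore an integer with $0\le Mu_i\le cy<1$. Hence $u=0$ and $f+Rs=z$. The point $x=\bar x+\sum_{j\in N}s_j\bar r^j$ thus belongs to $X$, and yet $\sum_{j\in N}\gamma_jx_j=cy<1$. This contradicts validity and gives (b).

Claims (a) and (b) prove the first assertion. For (i), apply it with $\gamma=0$. For (ii), it applies because $\gamma\ge0$ by Remark 1. The resulting cut is valid by Theorem 2, so minimality forces $1/\alpha_j=\gamma_j$ for all $j\in N$. □

Statements (i) and (ii) are Theorem 4 of [4], without its assumption that $\gamma$ is rational. When $\gamma$ is rational, so is the polyhedron $C$. Also, $M$ does not depend on $\gamma$, so all the sets $C$ in (6) contain one fixed neighborhood of $\bar x$.

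As an example, take $p=1$, the row $x_1=\frac12+x_2-x_3$, and the valid inequality $2x_2+2x_3\ge1$. If the constraints of $P(B)$ in the description of $S$ are relaxed by any positive amount, the new set is not lattice-free: its interior contains $(1,\frac12-\varepsilon,-\varepsilon)$ for small $\varepsilon>0$. In our construction $W=(1,-1,1,-1)$, we may take $M=2$, and (6) gives the split $C=\{x : 0\le x_1\le1\}$.

Finally we recover the statement on facets [4, Corollary 5]. Since Theorem 3 allows real coefficients, we do not need to know that facets are rational.

**Corollary 4.** *Let $A$ and $b$ be rational and $\operatorname{corner}(B)\neq\emptyset$. A nontrivial inequality that defines a facet of $\operatorname{corner}(B)$ is an intersection cut.*

*Proof.* Write the inequality as $\sum_{j\in N}\gamma_jx_j\ge1$. By Remark 1, it is tight at $|N|$ affinely independent points of $\operatorname{corner}(B)$. By (3), their nonbasic parts are affinely independent as well. These parts lie on a hyperplane that misses the origin, so they form a basis of $\mathbb{R}^N$.

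Suppose that $\gamma'\le\gamma$ and that $\sum_{j\in N}\gamma'_jx_j\ge1$ is valid. At each of the chosen points,

$$1\le\sum_{j\in N}\gamma'_jx_j\le\sum_{j\in N}\gamma_jx_j=1.$$

So $\gamma-\gamma'$ is orthogonal to a basis, and $\gamma'=\gamma$. The inequality is therefore minimal, and Theorem 3(ii) applies. □
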